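\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Note on a Short Proof of Zhao's Bernstein-type Inequality for the Bernoulli Log-likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Zhao's parameter-free concentration inequality for the log-likelihood of independent Bernoulli variables. The moment generating function is bounded using only the inequality $x\leq e^{x-1}$ and the first-order Taylor formula with integral remainder. No moment estimates, infinite series or Stirling's formula are needed. The resulting bound on the moment generating function is stronger than the original one and holds on a larger interval. The same calculation covers categorical variables and grouped observations.
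\end{abstract}

\section{Introduction}
Consider independent variables $X_i\sim\textnormal{Ber}(p_i)$, $i=1,\dots,n$, and put
\begin{align*}
S=\sum_{i=1}^n (X_i-p_i)\log p_i,
\end{align*}
where $0\log 0=0$. The centered log-likelihood of the sample is $S$ plus the corresponding sum for the variables $1-X_i$. Tail bounds for such sums enter consistency proofs for stochastic blockmodels \citep{choi2012,paul2016}.

The classical bounds deteriorate when some $p_i$ is small. The inequality of \citet{hoeffding1963} involves $\sum_i(\log p_i)^2$, and Bernstein's inequality for bounded variables involves $\max_i|\log p_i|$. \citet[Theorem~1]{zhao2020} removed this dependence by bounding the moment generating function (MGF) of each summand uniformly in $p_i$. That proof splits the $m$th central moment into two terms, maximizes $p|\log p|^m$ for every $m$, and compares the maximum with $m!$ by Stirling's formula. This verifies Bernstein's moment condition. The variance is bounded separately, and the MGF is then recovered from its power series.

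Later work has extended and sharpened the result. \citet{zhao2022} found the optimal dependence on the number of categories for categorical variables, using $\log x\leq x-1$ and Lagrangian duality. \citet{zhao2021} treated countable alphabets by a shorter argument, which is the closest to ours. It too begins with $\log x\leq x-1$. It then expands in a power series, maximizes each term, applies Stirling's formula and sums a geometric series. \citet{ren2023} obtained Bernstein and Bennett inequalities with optimal constants in the Bernoulli case, a finer question that we do not pursue.\footnote{This description follows Ren's abstract. Our step-by-step comparison of proofs is with the three papers of Zhao.}

This note proves the full theorem of \citet{zhao2020} without any term-by-term analysis. The opening step, which bounds a Bernoulli MGF by a Poisson MGF, is standard and is the step taken in \citet{zhao2021,zhao2022}. The closing Chernoff argument is also standard. Our contribution is to replace everything between them by the single line \eqref{key} below.

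\section{Main Result}\label{sec:main}
Inequalities \eqref{mgf} and \eqref{tail} in the following statement make up Theorem~1 of \citet{zhao2020}. Inequality \eqref{strong} is the stronger form that the proof produces.

\begin{theorem}\label{thm:main}
Suppose that $X_i\sim\textnormal{Ber}(p_i)$, $i=1,\dots,n$, are independent, with arbitrary $p_i\in[0,1]$. Write $G(p_i,\lambda)=\mathbb{E}[e^{\lambda(X_i-p_i)\log p_i}]$. Then
\begin{align}
G(p_i,\lambda)\leq\exp\left\{\frac{\lambda^2}{e(1+\lambda)}\right\}\qquad\text{for }\lambda>-1. \label{strong}
\end{align}
Consequently,
\begin{align}
G(p_i,\lambda)&\leq\exp\left\{\frac{\lambda^2}{2(1-|\lambda|)}\right\} &&\text{for }|\lambda|<1, \label{mgf}\\
\mathbb{P}\left(\left|\sum_{i=1}^n(X_i-p_i)\log p_i\right|\geq t\right)&\leq 2\exp\left\{-\frac{t^2}{2(n+t)}\right\} &&\text{for }t>0. \label{tail}
\end{align}
\end{theorem}

\begin{proof}
As $G(0,\lambda)=1$, we may take $p=p_i=e^{-a}$ with $a\geq0$. The inequality $x\leq e^{x-1}$ gives
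\begin{align}
G(p,\lambda)=(1-p+p^{1+\lambda})\,e^{-\lambda p\log p}\leq\exp\left\{p\,(p^\lambda-1-\lambda\log p)\right\}. \label{poisson}
\end{align}
By Taylor's formula, $e^{-\lambda a}-1+\lambda a=\lambda^2\int_0^a(a-u)e^{-\lambda u}\,du$. Multiply this by $p=e^{-(a-u)}e^{-u}$ and use $x\leq e^{x-1}$ again, now with $x=a-u$. For $\lambda>-1$ we get
\begin{align}
p\,(p^\lambda-1-\lambda\log p)
=\lambda^2\int_0^a\underbrace{(a-u)e^{-(a-u)}}_{\leq\,1/e}\,e^{-(1+\lambda)u}\,du
\leq\frac{\lambda^2}{e(1+\lambda)}. \label{key}
\end{align}
This proves \eqref{strong}, and \eqref{mgf} follows because $e>2$ and $1+\lambda\geq1-|\lambda|$.

For \eqref{tail}, choose $\lambda=t/(n+t)\in(0,1)$, so that $n\lambda/(1-\lambda)=t$. By Markov's inequality, independence and \eqref{mgf},
\[
\mathbb{P}(|S|\geq t)\leq e^{-\lambda t}\,\mathbb{E}[e^{\lambda S}+e^{-\lambda S}]
\leq2\exp\left\{\frac{n\lambda^2}{2(1-\lambda)}-\lambda t\right\}=2e^{-\lambda t/2}. \qedhere
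\]
\end{proof}

\begin{remark}
As in Zhao's proofs, the bound is uniform because the small probability $p$ compensates for the large jump $|\log p|$. In a power series, this compensation has to be quantified for every power $|\log p|^m$ and compared with $m!$. In \eqref{key} it is needed only for the first power, in the form $xe^{-x}\leq1/e$. The Bernstein-type denominator is simply $\int_0^\infty e^{-(1+\lambda)u}\,du=1/(1+\lambda)$, whatever the sign of $\lambda$.
\end{remark}

\begin{remark}
Near $\lambda=0$, longer arguments give better constants. For example, the termwise estimate of \citet{zhao2021} allows $1/(2\sqrt{\pi})$ in place of $1/2$ in \eqref{mgf}. On the whole half-line $\lambda>-1$, however, the constant in \eqref{strong} is sharp. We record this together with the observation of \citet[Proposition~1]{zhao2020} that no uniform bound exists for $\lambda<-1$.
\end{remark}

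\begin{proposition}
If $\log G(p,\lambda)\leq c\lambda^2/(1+\lambda)$ for all $p\in[0,1]$ and $\lambda>-1$, then $c\geq1/e$. If $\lambda<-1$, then $\sup_pG(p,\lambda)=\infty$.
\end{proposition}
\begin{proof}
The equality in \eqref{poisson} gives $\log G(1/e,\lambda)\geq\lambda/e+\log(1-1/e)$. Dividing by $\lambda$ and letting $\lambda\to\infty$ proves the first claim. It also gives $G(p,\lambda)\geq p^{1+\lambda}e^{-\lambda p\log p}$, which diverges as $p\to0^+$ when $\lambda<-1$.
\end{proof}

The estimate \eqref{key} applies equally to the full log-likelihood, with any number $K$ of categories. For $i=1,\dots,n$, let $(X_{i1},\dots,X_{iK})$ be independent random vectors, each with one entry equal to 1 and the others 0. Write $p_{ik}=\mathbb{E}[X_{ik}]$. The Bernoulli log-likelihood is the case $K=2$.

\begin{corollary}\label{cor:cat}
For every $\epsilon>0$,
\begin{align*}
\mathbb{P}\left(\left|\sum_{i=1}^n\sum_{k=1}^K(X_{ik}-p_{ik})\log p_{ik}\right|\geq n\epsilon\right)\leq2\exp\left\{-\frac{n\epsilon^2}{2(K+\epsilon)}\right\}.
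\end{align*}
\end{corollary}
\begin{proof}
Fix $i$ and discard the categories with $p_{ik}=0$. For $|\lambda|<1$, the log-MGF of the $i$th summand is
\begin{align*}
\log\Big(\sum_kp_{ik}^{1+\lambda}\Big)-\lambda\sum_kp_{ik}\log p_{ik}
\leq\sum_kp_{ik}(p_{ik}^\lambda-1-\lambda\log p_{ik})\leq\frac{K\lambda^2}{2(1-|\lambda|)},
\end{align*}
by $\log x\leq x-1$, $\sum_kp_{ik}=1$ and \eqref{key}. Now repeat the last step in the proof of Theorem~\ref{thm:main} with $t=n\epsilon$ and $\lambda=t/(nK+t)$.
\end{proof}

This implies Corollary~1 of \citet{zhao2020}, where the bound is $2K\exp\{-n\epsilon^2/(2K(K+\epsilon))\}$. Bounds with better dependence on $K$ are known \citep{zhao2021,zhao2022}, so the point here is only the short derivation.

\section{Extension to Grouped Observations}
In blockmodel applications, the parameter inside the logarithm is an average over a group. Split $n$ independent Bernoulli variables into groups of sizes $n_1,\dots,n_I$. Denote the $j$th member of group $i$ by $X_j^{(i)}$, its mean by $p_j^{(i)}$, and the average of these means over the group by $\bar p^{(i)}$. The next result is Theorem~2 of \citet{zhao2020}, proved there with the inequality of arithmetic and geometric means. That step can be omitted, since the exponent in the Poisson bound is linear in the success probability.

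\begin{theorem}\label{thm:group}
For every $t>0$,
\begin{align*}
\mathbb{P}\left(\left|\sum_{i=1}^I\sum_{j=1}^{n_i}(X_j^{(i)}-p_j^{(i)})\log\bar p^{(i)}\right|\geq t\right)\leq2\exp\left\{-\frac{t^2}{2(n+t)}\right\}.
\end{align*}
\end{theorem}
\begin{proof}
Fix $i$ and put $q=\bar p^{(i)}$. If $q=0$, the group contributes zero almost surely. Otherwise, as in \eqref{poisson},
\begin{align*}
\log\mathbb{E}\left[e^{\lambda(X_j^{(i)}-p_j^{(i)})\log q}\right]\leq p_j^{(i)}(q^\lambda-1-\lambda\log q).
\end{align*}
Summed over $j$, the right side equals $n_iq(q^\lambda-1-\lambda\log q)$. By \eqref{key}, the log-MGF of the double sum is therefore at most $n\lambda^2/(2(1-|\lambda|))$ for $|\lambda|<1$. The last step in the proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

Finally, group the categorical vectors of Corollary~\ref{cor:cat} in the same way. Denote their entries by $X_{jk}^{(i)}$, and put $p_{jk}^{(i)}=\mathbb{E}[X_{jk}^{(i)}]$ and $\bar p_k^{(i)}=n_i^{-1}\sum_jp_{jk}^{(i)}$. The following bound implies Corollary~2 of \citet{zhao2020}.

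\begin{corollary}
For every $\epsilon>0$,
\begin{align*}
\mathbb{P}\left(\left|\sum_{i=1}^I\sum_{j=1}^{n_i}\sum_{k=1}^K(X_{jk}^{(i)}-p_{jk}^{(i)})\log\bar p_k^{(i)}\right|\geq n\epsilon\right)\leq2\exp\left\{-\frac{n\epsilon^2}{2(K+\epsilon)}\right\}.
\end{align*}
\end{corollary}
\begin{proof}
Fix $i$ and put $q_k=\bar p_k^{(i)}$. Categories with $q_k=0$ almost surely do not occur in group $i$ and can be discarded. By $\log x\leq x-1$, the contribution of the $j$th member has log-MGF at most $\sum_kp_{jk}^{(i)}(q_k^\lambda-1-\lambda\log q_k)$. By \eqref{key}, the sum of these bounds over $j$ is at most $n_iK\lambda^2/(2(1-|\lambda|))$ for $|\lambda|<1$. Sum over $i$ and finish as in Corollary~\ref{cor:cat}.
\end{proof}

\end{document}
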